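\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\bt}{\boldsymbol\theta}
\newcommand{\bv}{\boldsymbol\vartheta}
\newcommand{\bx}{\boldsymbol\xi}
\newcommand{\bu}{\boldsymbol\tau}
\newcommand{\bD}{\boldsymbol\Delta}
\newcommand{\bc}{{\bf c}}
\newcommand{\bS}{{\bf S}}
\newcommand{\bN}{{\bf N}}
\newcommand{\I}{\mathcal I}
\newcommand{\F}{\mathcal F}
\newcommand{\e}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\begin{document}
\title{\bf Long-Memory Bounded GARCH Processes\\ and the Information Lost with the Presample}
\author{Claude}
\date{Autonomous unpublished manuscript}
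\maketitle

\begin{abstract}
Likelihood theory for GARCH-type models rests on the principle that the unobserved presample is asymptotically negligible. We show that this principle fails for bounded volatility processes with long memory, and we determine what replaces it. A fractionally integrated bounded GARCH process is constructed for every memory parameter $0<d<1/2$ and every marginal variance in $(0,1)$. Its exact likelihood, an integral over the infinite past, is proved to be locally asymptotically normal, with Fisher information in closed form. Even for the parameters estimable at rate $\sqrt n$, this information is in general smaller than the conditional information. The conditional maximum likelihood estimator is asymptotically normal, but it is then inefficient and its usual standard errors are too small. In the purely fractional model with $d$ above approximately $0.34$, its relative efficiency and the coverage of the usual confidence intervals can both be arbitrarily close to zero. An explicit one-step correction attains the efficiency bound. The likelihood theory also covers long-memory beta and binomial autoregressions.
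\end{abstract}

\section{Introduction}

Slow decay of the autocorrelations of squared observations motivated the fractional ARCH models of Robinson (1991) and Ding and Granger (1996), and the FIGARCH model of Baillie et al.\ (1996). Their theory has been slow to follow. Douc et al.\ (2008) constructed infinite-variance FIGARCH processes for $d$ near one. Giraitis et al.\ (2018) characterised when the zero-intercept equation has long-memory solutions with a finite fourth moment. For Gaussian noise and purely fractional weights, their condition is $d<d_*\approx0.34$.

For estimation, the main obstacle is the unobserved presample. Robinson and Zaffaroni (2006) require $d>1/2$ in their central limit theorem in order to neglect it. They also describe earlier work by Koulikov on the zero-intercept case, and Hafner and Preminger (2017) weaken their moment conditions. For other long-memory ARCH models, Beran and Sch\"utzner (2009) and Grublyt\.e et al.\ (2017) obtain asymptotic normality of feasible estimators by retaining only the last $n^b$ likelihood terms, with $b<1-2d$, at the price of the rate $n^{b/2}$. Efficiency theory is available for linear long-memory processes (Dahlhaus, 1989; Hallin et al., 1999). We know of none for the exact likelihood of an ARCH-type process with long memory.

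Persistence is also a central concern for bounded time series (Granger, 2010; Cavaliere and Xu, 2014). Pumi et al.\ (2019) proposed a fractional beta model, whose likelihood theory assumes a stability property of the regressors; Pumi et al.\ (2021) list its stationarity as open. Barreto-Souza (2026) recently introduced the bounded GARCH (B-GARCH) class for the volatility of $(-1,1)$-valued data. In the first-order case, he proved ergodicity and showed that the initial value has a negligible effect on the average log-likelihood. He also showed that the conditional maximum likelihood estimator (CMLE) has asymptotic covariance $\boldsymbol\Sigma^{-1}$, the inverse of the conditional information. These processes have short memory.

Our aim is to find the best possible inference for a B-GARCH process with long memory. The main result, Theorem~\ref{thm:lan}, is the local asymptotic normality (LAN) of its exact likelihood. When the marginal variance is known, the information per observation for the dynamic parameters is
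\begin{equation}\label{headline}
\boldsymbol\Sigma-(1-\varrho^2)J\bc\bc^\top,\qquad
\varrho=\frac{\sin\pi d}{\pi d}\,\frac{\pi\nu}{\sinh\pi\nu}<1,
\end{equation}
where $J$, $\bc$ and $\nu$ are determined by the moments in (\ref{moments}) below. Thus a fixed fraction of the information is lost with the presample, however long the record. We also derive the limit law of the CMLE, construct an efficient estimator, and show that the gap between the two is unbounded over the parameter space.

Several tools are borrowed. The quantile coupling is that of Davis and Liu (2016), Aknouche and Francq (2021) and Barreto-Souza (2026). Stationary laws indexed by their mean were found by Hammond and Sheffield (2013) for binary sequences, and by Giraitis et al.\ (2018) for multiplicative noise. Kernels like (\ref{K}) are familiar from the prediction of fractional Brownian motion (Gripenberg and Norros, 1996), and the transfer of LAN to partially observed experiments goes back to Le Cam and Yang (1988). The new step is to tilt the law of the presample and cancel the effect of the tilt inside the sample; see Remark~\ref{rem:idea}.

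Section~\ref{sec:model} constructs the process, and Section~\ref{sec:est} contains the likelihood theory. Section~\ref{sec:size} measures the presample effect. Section~\ref{sec:gen} treats other conditional distributions, and Section~\ref{sec:end} concludes. The proofs are collected in the Appendix.

\section{Model specification and properties}\label{sec:model}

Following Barreto-Souza (2026), let $\operatorname{Beta}(0,h)$ be the law on $(-1,1)$ with density proportional to $(1-y^2)^{(1/h-3)/2}$, for $0<h<1$. If $Y$ has this law, then $Z=Y^2$ has the beta law $Q_h$ with shapes $1/2$ and $b=(1-h)/(2h)$. Its mean is $h$ and its variance is $v(h)=2h^2(1-h)/(1+2h)$. Up to a term free of $h$, its log-density is
\[
\ell(h,z)=b\log(1-z)+\log\Gamma(b+1/2)-\log\Gamma(b).
\]
The Fisher information for $h$ is $I(h)=\{\psi'(b)-\psi'(b+1/2)\}/(4h^4)$, where $\psi$ is the digamma function. Primes on $\ell$ denote derivatives in $h$. For $h\in\{0,1\}$, the laws are defined as weak limits.

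\begin{definition}\label{def}[$\operatorname{B-FIGARCH}(p,d,q)$ processes]
Let $0<d<1$. Let $\phi$ and $\beta$ be coprime real polynomials of exact degrees $p$ and $q$, with constant term one and no zeros in $|z|\le1$. Suppose that
\[
1-\sum_{j\ge1}a_jz^j=(1-z)^d\frac{\phi(z)}{\beta(z)},\qquad a_j>0\ \text{ for all }j\ge1.
\]
A sequence $\{Y_t\}_{t\in\mathbb Z}$ with natural filtration $\{\F_t\}$ is a $\operatorname{B-FIGARCH}(p,d,q)$ process if
\[
Y_t\mid\F_{t-1}\sim\operatorname{Beta}(0,h_t),\qquad h_t=\sum_{j\ge1}a_jZ_{t-j},\qquad Z_t=Y_t^2 .
\]
\end{definition}

The signs of the $Y_t$ are independent fair signs, so it suffices to study $\{Z_t\}$. Put
\[
\e_t=Z_t-h_t,\qquad A_t=\sum_{j\ge t}a_j,\qquad \sum_{j\ge0}u_jz^j=\Big(1-\sum_{j\ge1}a_jz^j\Big)^{-1}.
\]

\begin{remark}
The absence of an intercept is forced. Non-negative weights with sum below one give summable autocovariances. When the sum is one, the requirement that $h_t\le1$ for every past leaves no room for an intercept. The contraction condition of Doukhan and Wintenberger (2008) then fails.
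\end{remark}

\begin{theorem}\label{thm:stat}
(i) If $d\ge1/2$, the paths of any strictly stationary solution are $Z_t\equiv0$ or $Z_t\equiv1$.\\
(ii) If $d<1/2$, then for each $m\in(0,1)$ there is exactly one strictly stationary and ergodic solution, in law, with $\operatorname{Var}(Y_t)=m$. It satisfies
\begin{equation}\label{ma}
Z_t=m+\sum_{j\ge0}u_j\e_{t-j},
\end{equation}
and $k^{1-2d}\operatorname{cov}(Z_0,Z_k)$ has a finite positive limit as $k\to\infty$.
\end{theorem}

The marginal variance $m$ is therefore a free parameter, although it does not appear in the recursion.

\section{Estimation of parameters and asymptotics}\label{sec:est}

Let $\bt$ consist of $d$ followed by the $p+q$ free coefficients of $\phi$ and $\beta$, and let $\bv=(\bt^\top,m)^\top$. The parameter space is $\Theta\times[\underline m,\overline m]$. Here $\Theta$ is a compact set of values allowed by Definition~\ref{def} with $d<1/2$, and $0<\underline m<\overline m<1$. We observe $Y_1,\ldots,Y_n$ from the process of Theorem~\ref{thm:stat}(ii), and denote their law by $P_{n,\bv}$. The true value $\bv_0$ is an interior point. Quantities written without a parameter are evaluated there.

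Replacing the presample by its mean gives the conditional log-likelihood
\[
\wt\ell(\bv)=\sum_{t=1}^n\ell(\wt h_t(\bv),Z_t),\qquad
\wt h_t(\bv)=\sum_{j=1}^{t-1}a_j(\bt)Z_{t-j}+mA_t(\bt).
\]
The CMLE $\wh\bv$ is any global maximiser of $\wt\ell$. With $\dot h_t=\sum_j(\partial a_j/\partial\bt)Z_{t-j}$, define
\begin{equation}\label{moments}
\sigma^2=Ev(h_t),\quad J=EI(h_t),\quad \bc=\frac{E[I(h_t)\dot h_t]}{J},\quad
\bS=E[I(h_t)(\dot h_t-\bc)(\dot h_t-\bc)^\top].
\end{equation}
These moments are finite by Lemma~\ref{lem:edge}. The conditional information is $\boldsymbol\Sigma=E[I(h_t)\dot h_t\dot h_t^\top]=\bS+J\bc\bc^\top$. The Cram\'er--Rao inequality $Iv\ge1$ and the Cauchy--Schwarz inequality give $\lambda:=J\sigma^2\ge1$. We may thus define $\nu\ge0$, $\Psi$ and $\omega$ by
\[
\sinh\pi\nu=\sqrt{\lambda-1}\,\sin\pi d,\quad
\Psi(x)=\frac{\Gamma(x+i\nu)\Gamma(x-i\nu)}{\Gamma(x+d)\Gamma(x-d)},\quad
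\omega=1+\lambda\Big(\frac{\tan\pi d}{\pi d}-1\Big).
\]
The constant in (\ref{headline}) is $\varrho=\Psi(1)$.

In the limit, the presample acts on the sample through the operator $K:L^2(0,\infty)\to L^2(0,1)$ given by
\begin{equation}\label{K}
Kg(s)=\frac{\sin\pi d}{\pi}\int_0^\infty\frac{(y/s)^d}{s+y}\,g(y)\,dy .
\end{equation}
Set $T=\mathrm{Id}+\lambda KK^*$. For $\bx=(\bu^\top,\mu)^\top$, put $f_{\bx}(s)=\bc^\top\bu+\mu s^{-d}$, and define three symmetric matrices by
\[
\bx^\top\I_k\bx=\bu^\top\bS\bu+J\langle f_{\bx},T^kf_{\bx}\rangle_{L^2(0,1)},\qquad k=-1,0,1.
\]

\begin{proposition}\label{prop:wh}
The operator $K$ is bounded, and $\bS$ and the $\I_k$ are positive definite. Moreover,
\[
\langle 1,T1\rangle=\omega,\qquad
\I_{-1}=\begin{pmatrix}\bS+J\varrho^2\bc\bc^\top&\dfrac{J\varrho\Psi(1-d)}{1-d}\,\bc\\[3mm]
\dfrac{J\varrho\Psi(1-d)}{1-d}\,\bc^\top&\dfrac{J\Psi(1-d)^2}{1-2d}\end{pmatrix}.
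\]
With the real function $F(s)=s^{i\nu}\,{}_2F_1(d+i\nu,1-d+i\nu;1;1-s)$,
\[
\varphi_1:=T^{-1}1=\varrho\Big\{F(s)-d\int_s^1F(y)\frac{dy}{y}\Big\},\qquad
\varphi_2:=T^{-1}s^{-d}=\Psi(1-d)F(s).
\]
\end{proposition}

Let $D_n=\sqrt n\operatorname{diag}(1,\ldots,1,A_n)$. The rates are thus $\sqrt n$ for $\bt$ and, up to a constant, $n^{1/2-d}$ for $m$. Put $\bN=Jd^2(1-d)^{-2}\bc\bc^\top$ and
\[
\bD_n=\frac1{\sqrt n}\sum_{t=1}^n\ell'(\wt h_t,Z_t)
\begin{pmatrix}\partial\wt h_t/\partial\bt+\{\varphi_1(t/n)-1\}\bc\\ \varphi_2(t/n)\end{pmatrix}.
\]
We can now state the main result.

\begin{theorem}\label{thm:lan}
Let $\bx_n\to\bx$ and $\bv_n=\bv_0+D_n^{-1}\bx_n$. Under $P_{n,\bv_0}$,
\[
\log\frac{dP_{n,\bv_n}}{dP_{n,\bv_0}}=\bx^\top\bD_n-\frac12\bx^\top\I_{-1}\bx+o_p(1),
\qquad \bD_n\stackrel d\longrightarrow N({\bf0},\I_{-1}).
\]
The information for $\bt$ is given by (\ref{headline}) when $m$ is known, and by $\bS+\varrho^2\bN$ when $m$ is unknown.
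\end{theorem}

By the convolution theorem (van der Vaart, 1998, Chapters 8 and 9), no regular estimator of $\bt$ has asymptotic covariance below ${\bf V}_{\rm eff}=(\bS+\varrho^2\bN)^{-1}$.

\begin{remark}\label{rem:idea}
The error $h_t-\wt h_t$ is of order $t^{-1/2}$ and varies slowly with $t$. It therefore adds a term of order $\sqrt n$ to the score, in the direction $\bc$. To handle the exact likelihood, we tilt the presample innovations by a function $g$ and subtract the resulting drift $\sigma^2Kg$ from the conditional variances. This changes the law of the sample by $o(1)$ in total variation. Each $g$ thus gives an explicit likelihood ratio for the sample and presample together. For one choice of $g$, that ratio depends asymptotically on the sample alone, and so it must be the exact likelihood ratio.
\end{remark}

Standard errors for B-GARCH models are obtained from the conditional information matrix, here ${\bf I}(\bv)=\sum_{t\le n}I(\wt h_t(\bv))\{\partial\wt h_t(\bv)/\partial\bv\}\{\partial\wt h_t(\bv)/\partial\bv\}^\top$. The next theorem compares them with the true dispersion of the CMLE.

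\begin{theorem}\label{thm:cml}
(i) $D_n(\wh\bv-\bv_0)\stackrel d\longrightarrow N({\bf0},\I_0^{-1}\I_1\I_0^{-1})$, whereas $D_n^{-1}{\bf I}(\wh\bv)D_n^{-1}\stackrel p\longrightarrow\I_0$.\\
(ii) The asymptotic covariance of $\sqrt n(\wh\bt-\bt_0)$, and the one reported by ${\bf I}(\wh\bv)^{-1}$, are respectively
\[
{\bf V}_{\rm cml}=(\bS+\bN)^{-1}(\bS+\omega\bN)(\bS+\bN)^{-1},\qquad {\bf V}_{\rm rep}=(\bS+\bN)^{-1}.
\]
(iii) ${\bf V}_{\rm rep}\le{\bf V}_{\rm eff}\le{\bf V}_{\rm cml}$, and each inequality is an equality if and only if $\bc={\bf0}$.
\end{theorem}

To reach the bound, estimate (\ref{moments}) by sample averages, using $\wt h_t(\wh\bv)$ and its $\bt$-gradient in place of $h_t$ and $\dot h_t$. Let hats denote the resulting plug-in quantities, and define
\[
\wh\bv^{\,*}=\wh\bv+\wh D_n^{-1}\,\wh\I_{-1}^{\,-1}\,\wh\bD_n,\qquad
\wh\bD_n=\frac1{\sqrt n}\sum_{t=1}^n\ell'(\wt h_t(\wh\bv),Z_t)
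\begin{pmatrix}\{\wh\varphi_1(t/n)-1\}\wh\bc\\ \wh\varphi_2(t/n)\end{pmatrix}.
\]

\begin{theorem}\label{thm:eff}
We have $D_n(\wh\bv^{\,*}-\bv_0)=\I_{-1}^{-1}\bD_n+o_p(1)$. Hence $\wh\bv^{\,*}$ is regular and asymptotically efficient. The plug-in estimators of $\I_{-1}$, $\I_0$ and $\I_1$ are consistent.
\end{theorem}

The correction needs only two weighted sums of fitted scores. The last assertion supplies valid standard errors for both estimators.

\section{Size of the presample effect}\label{sec:size}

The effect is present whenever $\bc\ne{\bf0}$. We now show that this holds for all small marginal variances, and that the consequences can be severe. Let $d_*\approx0.34$ be the solution of $\Gamma(1-2d)/\Gamma(1-d)^2=3/2$.

\begin{theorem}\label{thm:size}
(i) For every $\bt$ with $d<1/2$, the first coordinate of $\bc$ is negative for all sufficiently small $m$.\\
(ii) Let $p=q=0$ and $d_*<d<1/2$. There are $C,\alpha>0$ such that, for all sufficiently small $m$,
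\[
{\bf V}_{\rm rep}<{\bf V}_{\rm eff}\le C\qquad\text{and}\qquad{\bf V}_{\rm cml}\ge m^{-\alpha}.
\]
\end{theorem}

In case (ii), let first $n\to\infty$ and then $m\to0$. The efficiency of the CMLE of $d$ relative to the corrected estimator tends to zero. So does the coverage of the interval based on ${\bf I}(\wh\bv)^{-1}$, at any nominal level below one. The threshold $d_*$ is the one beyond which the Gaussian model has no non-degenerate solution with a finite fourth moment.

\section{Generalisation}\label{sec:gen}

Consider any $[0,1]$-valued model with $Z_t\mid\F_{t-1}\sim Q_{h_t}$ and $h_t=\sum_ja_jZ_{t-j}$, with weights as in Definition~\ref{def}. Write $w(h)=1/\{h(1-h)\}$. The proofs of the results in Sections~\ref{sec:model} and~\ref{sec:est} use only the two conditions below. Those results therefore hold, with $m=EZ_t$, for every family that satisfies them.

\begin{itemize}
\item[(Q1)] $Q_h$ has mean $h$, increases stochastically with $h$, and has variance $v(h)>0$ for $0<h<1$.
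\item[(Q2)] For $0<h<1$, $Q_h$ has log-density $\ell(h,z)=b(h)\zeta(z)+b_0(h)$ with respect to a fixed measure, where $b,b_0\in C^3$ and $b'$ does not vanish. The functions $b$ and $b_0$, their first three derivatives, and each absolute moment of $\zeta$ under $Q_h$ are bounded in modulus by a multiple of a power of $w(h)$.
\end{itemize}

The B-GARCH family is an example, with $\zeta(z)=\log(1-z)$. A second is the beta law with shapes $kh$ and $k(1-h)$, for known $k>0$, with $\zeta=\operatorname{logit}$ and $b=kh$. A third is the binomial proportion from $k$ trials, with $\zeta(z)=z$ and $b=k\operatorname{logit}h$. In each case the likelihood ratio is monotone, which gives (Q1). The bounds in (Q2) follow from the expansions of $\log\Gamma$ and its derivatives at $0$ and $\infty$, since in the beta cases the cumulants of $\zeta$ are sums or differences of polygamma functions.

The second example is a stationary ARFIMA process on $(0,1)$ with beta conditional laws. The third, with $k=1$, is the urn of Hammond and Sheffield (2013) with fractional weights.

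\section{Conclusion and future research}\label{sec:end}

For long-memory B-GARCH processes, the inverse conditional information, the efficiency bound and the covariance of the CMLE are in general three different matrices. We have computed all three and given an estimator that attains the bound. The results are asymptotic, and we have not studied finite-sample performance. We expect the same formulae to hold for the Gaussian model of Ding and Granger (1996) when $d<d_*$. This is not proved here, because our moment bounds rely on boundedness. Inference for $d\ge1/2$, and models that also have a dynamic conditional mean, are left open.

\section*{Appendix}

The letter $C$ denotes constants that do not depend on $n$ or $t$. We write $\|\cdot\|_r$ for the norm of $L^r(P)$, and $\|\cdot\|$ for the $L^2$ norm of a function. Let $G(h,\cdot)$ be the quantile function of $Q_h$, and let $\{U_t\}_{t\in\mathbb Z}$ be independent uniform variables. By (Q1), $G$ is non-decreasing in $h$ and
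\begin{equation}\label{iso}
E|G(h,U_t)-G(h',U_t)|=|h-h'|.
\end{equation}
In particular, $v$ is Lipschitz.

The sequences $a_j$ and $u_j$ are, up to sign, convolutions of binomial coefficients with geometrically decaying sequences. With $\kappa=\phi(1)/\beta(1)>0$, Stirling's formula therefore gives
\begin{equation}\label{coef}
a_j\sim\frac{\kappa d\,j^{-1-d}}{\Gamma(1-d)},\qquad A_j\sim\frac{\kappa j^{-d}}{\Gamma(1-d)},\qquad u_j\sim\frac{j^{d-1}}{\kappa\Gamma(d)} .
\end{equation}
It also shows that the $\bt$-derivatives of $a_j$ and $u_j$ of order $k\le3$ are $O(a_j\log^k(j+2))$ and $O(u_j\log^k(j+2))$. These statements are uniform on $\Theta$.

Whenever (\ref{ma}) holds, the presample error is
\begin{equation}\label{R}
R_t:=h_t-\wt h_t=\sum_{j\ge t}a_j(Z_{t-j}-m)=\sum_{r\ge0}k(t,r)\e_{-r},\qquad k(t,r)=\sum_{i=0}^ra_{t+i}u_{r-i}.
\end{equation}

\begin{lemma}\label{lem:k}
Let $d<1/2$. Then $k(t,r)\le C\{(r+1)/t\}^d/(t+r)$, and $nk(\lceil ns\rceil,\lfloor ny\rfloor)$ converges to the kernel in (\ref{K}). For martingale differences $\{\eta_t\}$ and $l\ge2$,
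\begin{equation}\label{burk}
\Big\|\sum_{r\ge0}k(t,r)\eta_{-r}\Big\|_l\le C_l\,t^{-1/2}\sup_r\|\eta_{-r}\|_l .
\end{equation}
Also, $\sum_r|\partial k(t,r)/\partial\bt|^2\le Ct^{-1}\log^2(t+1)$. The bounds are uniform on $\Theta$.
\end{lemma}

\begin{proof}
For $r\le t$, (\ref{coef}) gives $k(t,r)\le Ct^{-1-d}(r+1)^d$. For $r>t$, the terms with $i\le r/2$ contribute at most $Ct^{-d}r^{d-1}$, and the others at most $C/r$. The limit follows from Riemann sums and
\[
\int_0^y(s+x)^{-1-d}(y-x)^{d-1}dx=\frac{(y/s)^d}{d(s+y)}.
\]
The first bound gives $\sum_rk(t,r)^2\le C/t$, so (\ref{burk}) follows from Burkholder's inequality. The last claim follows from $|\partial k/\partial\bt|\le Ck\log(t+r+1)$.
\end{proof}

\begin{proof}{\it [Theorem \ref{thm:stat}]}.
For a stationary solution, induction on $j$ gives
\[
E(Z_t|\F_{t-j})-E(Z_t|\F_{t-j-1})=u_j\e_{t-j}.
\]
Hence $Ev(h_t)\sum_ju_j^2\le\operatorname{Var}(Z_t)$. If $d\ge1/2$, the series diverges, so $Z_t=h_t\in\{0,1\}$. Since all the weights are positive, the path is constant. This proves (i).

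Let $d<1/2$. Define $Z^N_t=m$ for $t\le-N$, and $Z^N_t=G(\sum_ja_jZ^N_{t-j},U_t)$ afterwards. By induction, $Z^N$ satisfies (\ref{ma}), with zero innovations up to time $-N$. Let $Z'$ be any process that satisfies (\ref{ma}) and is generated in the same way after time $-N$. By (\ref{iso}), (\ref{R}) and (\ref{burk}), the numbers $e_t=E|Z'_{t-N}-Z^N_{t-N}|$ obey $e_t\le\sum_{j<t}a_je_{t-j}+Ct^{-1/2}$. Therefore
\begin{equation}\label{cauchy}
e_t\le C\sum_{i=1}^tu_{t-i}\,i^{-1/2}\le Ct^{d-1/2}.
\end{equation}
Taking $Z'=Z^{N'}$ with $N'>N$ shows that $Z_t^N$ converges in $L^1$. The limit $Z_t$ is a fixed function of $(U_t,U_{t-1},\ldots)$, and so is stationary and ergodic. It has mean $m$, and $Z_t=G(h_t,U_t)$ by (\ref{iso}).

For any stationary ergodic solution with mean $m$, the first display gives $Z_t=m_t+\sum_ju_j\e_{t-j}$, where $m_t=E(Z_t|\F_{-\infty})$. Since $m_t=\sum_ja_jm_{t-j}$, the spectral measure of $\{m_t\}$ is concentrated at frequency zero. Thus $m_t$ is shift invariant and equals $m$, which proves (\ref{ma}). Regenerating this solution from independent uniforms after time $-N$ does not change its law, so (\ref{cauchy}) proves uniqueness.

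If $\sigma^2=0$, then $h_t=m$ and $v(m)=0$, which is impossible. The covariance $\sigma^2\sum_ju_ju_{j+k}$ then has the stated behaviour by (\ref{coef}).
\end{proof}

From now on, the stationary solutions for all parameter values are built from the same $\{U_t\}$. Write $h_t(\bt)=\sum_ja_j(\bt)Z_{t-j}$. Let $w_t$ be the supremum of $w(h_t(\bt))$ and $w(\wt h_t(\bv))$ over the parameter space, and put
\[
M_t=\sup\big\{|\partial_h^k\ell(h,Z_t)|+I(h)+|I'(h)|:\ 0\le k\le3,\ w(h)\le4w_t\big\}.
\]
The range of $h$ here is an interval, so $M_t$ controls all the Taylor remainders below.

\begin{lemma}\label{lem:edge}
Every moment of $w_t$ and of $M_t$ is bounded, uniformly in $t\ge1$ and in the true parameter.
\end{lemma}

\begin{proof}
Let $\bar Z$ be the average of $Z_{t-N},\ldots,Z_{t-1}$. By (\ref{ma}) and (\ref{coef}), $\bar Z-m$ is a linear combination of the $\e_i$ whose squared coefficients sum to $O(N^{2d-1})$. Since $|\e_i|\le1$, Azuma's inequality shows that $\bar Z\ge m/2$ and $1-\bar Z\ge(1-m)/2$ outside an event of probability at most $2\exp(-N^{1-2d}/C)$.

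As $a_j(\bt)\ge j^{-2}/C$, both $h_t(\bt)$ and $1-h_t(\bt)$ then exceed $1/(CN)$. The same holds for $\wt h_t(\bv)$ if $N<t$. If $N\ge t$, it holds because $A_t(\bt)\ge1/(Ct)$. Thus $P(w_t>CN)\le2\exp(-N^{1-2d}/C)$. Finally, (Q2) gives $M_t\le Cw_t^C(1+|\zeta(Z_t)|)$, and bounds the conditional moments of $\zeta(Z_t)$ by powers of $w_t$.
\end{proof}

\begin{proof}{\it [Proposition \ref{prop:wh}]}.
Suppose that $\bu^\top\bS\bu=0$. Then $\bu^\top\dot h_t$ is constant. The spectral density of $Z_t$ is positive almost everywhere, so the derivative of $d\log(1-z)+\log\phi(z)-\log\beta(z)$ in the direction $\bu$ vanishes. The singularity at $z=1$ forces $\tau_1=0$. Coprimality and the exact degrees then force $\bu={\bf0}$. Hence $\bS>0$. Once $K$ is known to be bounded, $T$ is positive and invertible, and so $\I_k>0$.

Let $\mathcal Mf(x)=\int_0^\infty f(s)s^{x-1}ds$. On the line $\operatorname{Re}x=1/2$, this transform is an isometry up to a constant. It maps $L^2(0,1)$ onto the Hardy space $H^2$ of $\operatorname{Re}x>1/2$. When $s$ ranges over $(0,\infty)$, the operator (\ref{K}) multiplies Mellin transforms by $\sin(\pi d)/\sin\pi(x-d)$. This is bounded on the line, so $K$ is bounded. By the reflection formula,
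\[
1+\frac{\lambda\sin^2\pi d}{|\sin\pi(x-d)|^2}
=\frac{\cosh^2\pi y+\sinh^2\pi\nu}{\cosh^2\pi y-\sin^2\pi d}=|\Psi(x)|^{-2},\qquad x=\tfrac12+iy .
\]
Consequently,
\begin{equation}\label{toep}
\langle f,Tf\rangle=\frac1{2\pi}\int_{\mathbb R}\big|(\mathcal Mf/\Psi)(\tfrac12+iy)\big|^2dy,\qquad f\in L^2(0,1).
\end{equation}
Both $\Psi$ and $1/\Psi$ are bounded and analytic on $\operatorname{Re}x\ge1/2$. If $L$ denotes multiplication of Mellin transforms by $\Psi$, then $L$ is invertible on $L^2(0,1)$, and (\ref{toep}) gives $T^{-1}=LL^*$. For real $b>1/2$ we have $\langle f,s^{b-1}\rangle=\mathcal Mf(b)$, so $L^*s^{b-1}=\Psi(b)s^{b-1}$. It follows that
\begin{equation}\label{mel}
\mathcal M(T^{-1}s^{b-1})(x)=\frac{\Psi(x)\Psi(b)}{x+b-1}.
\end{equation}
Taking $x,b\in\{1,1-d\}$ gives $\I_{-1}$. Termwise integration and Gauss's summation theorem give $\mathcal MF(x)=\Psi(x)/(x-d)$. Comparison with (\ref{mel}) identifies $\varphi_1$ and $\varphi_2$.

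Finally, $KK^*$ has kernel $(2\pi)^{-1}\tan(\pi d)\{(s/t)^d-(t/s)^d\}/(s-t)$. Hence
\[
\|K^*1\|^2=\frac{\tan\pi d}{\pi}\int_0^1\frac{y^{-d}-y^d}{1-y}\,dy
=\frac{\tan\pi d}{\pi}\Big(\frac1d-\pi\cot\pi d\Big),
\]
and $\langle1,T1\rangle=\omega$.
\end{proof}

We also need some regularity of the weights. Put $\|f\|_*=\sup_{0<s\le1}s^{d_0}\{|f(s)|+s|f'(s)|\}$, where $d_0$ is the true value. The transforms $\mathcal M\varphi_i$ are analytic for $\operatorname{Re}x>0$, since $\Psi(x)/(x-d)$ has no pole at $d$. By Stirling's formula, they equal $k_1/x+k_2/x^2+r(x)$, with $r(x)=O(|x|^{-3})$ on $\operatorname{Re}x\ge d_0$, locally uniformly in $(d,\nu)$. Mellin inversion gives
\[
\varphi_i(s)=k_1-k_2\log s+\frac1{2\pi}\int_{\mathbb R}r(d_0+iy)s^{-d_0-iy}dy .
\]
By dominated convergence,
\begin{equation}\label{cont}
\|\varphi_i\|_*<\infty,\quad\text{and}\quad(d,\nu)\mapsto\varphi_i\ \text{ is continuous for }\|\cdot\|_* .
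\end{equation}

We next introduce the basic martingales. Write $\ell'_t=\ell'(h_t,Z_t)$, $\ell''_t=\ell''(h_t,Z_t)$ and $\wt\ell'_t=\ell'(\wt h_t,Z_t)$. For $f\in L^2(0,1)$ and $g\in L^2(0,\infty)$, let $\bar f_t$ and $\bar g_r$ be their averages on $((t-1)/n,t/n)$ and $(r/n,(r+1)/n)$. Set
\[
V_n=\frac1{\sqrt n}\sum_{t=1}^n\ell'_t(\dot h_t-\bc),\quad
B_n(f)=\frac1{\sqrt n}\sum_{t=1}^n\ell'_t\bar f_t,\quad
W_n(g)=\frac1{\sqrt n}\sum_{r\ge0}\e_{-r}\bar g_r .
\]
Then
\begin{equation}\label{l2}
\|B_n(f)\|_2^2\le J\|f\|^2,\qquad \|W_n(g)\|_2^2\le\sigma^2\|g\|^2 .
\end{equation}
These three statistics converge jointly to independent centred normal variables with variances $\bS$, $J\|f\|^2$ and $\sigma^2\|g\|^2$. For step functions, this follows from the invariance principle for stationary ergodic martingale differences (Billingsley, 1968, Theorem 23.1) and $E[I(h_t)(\dot h_t-\bc)]={\bf0}$. The general case follows from (\ref{l2}). In particular,
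\[
X_n(f):=B_n(f)+JW_n(K^*f)\stackrel d\longrightarrow N(0,J\langle f,Tf\rangle),
\]
and $X_n(f)$ is asymptotically independent of $V_n$.

We use two forms of the ergodic theorem, for a stationary ergodic $\{\chi_t\}$ in $L^2$.
\begin{itemize}
\item[(E1)] If deterministic weights satisfy $x_{n,\lceil ns\rceil}\to x(s)$ in $L^1(ds)$, then $n^{-1}\sum_tx_{n,t}\chi_t\to E\chi_0\int x$ in $L^1$.
\item[(E2)] If random weights satisfy $\sum_{t\in\mathbb Z}\|x_{n,t}\|_2=O(1)$ and $\sum_{t\in\mathbb Z}\|x_{n,t+1}-x_{n,t}\|_2\to0$, then $\sum_tx_{n,t}(\chi_t-E\chi_0)\to0$ in $L^1$.
\end{itemize}
For (E1), approximate $x$ by step functions. For (E2), replacing $\chi_t$ by its moving average of fixed length $N$ changes the sum by $o(1)$ in $L^1$. Then apply the Cauchy--Schwarz inequality and let $N\to\infty$.

\begin{lemma}\label{lem:score}
Let $f_t=f_{n,t}$ be deterministic, with $|f_t|\le C(n/t)^d$, $|f_{t+1}-f_t|\le C(n/t)^d/t$ and $f_{\lceil ns\rceil}\to f(s)$ on $(0,1]$. Then
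\[
\frac1{\sqrt n}\sum_{t=1}^n\wt\ell'_tf_t=X_n(f)+o_p(1),\qquad
\frac1{\sqrt n}\sum_{t=1}^n\wt\ell'_t\Big(\frac{\partial\wt h_t}{\partial\bt}-\bc\Big)=V_n+o_p(1).
\]
Moreover, $\wt S_k=\sum_{t\le k}\wt\ell'_t$ satisfies $E|\wt S_k|\le C\sqrt k$.
\end{lemma}

\begin{proof}
We have $\wt\ell'_t=\ell'_t-\ell''_tR_t+O(M_tR_t^2)$, and $\|R_t\|_l\le C_lt^{-1/2}$ by (\ref{burk}). This gives the last claim. In the first sum, the remainder contributes $O_p(n^{d-1/2})$, and $\ell'_t$ contributes $B_n(f)+o_p(1)$.

Since $a_{j+1}/a_j\to1$, (\ref{R}) gives $\|R_{t+1}-R_t\|_2=o(t^{-1/2})$. Thus (E2) applies to $x_{n,t}=n^{-1/2}f_tR_t1\{1\le t\le n\}$, and allows us to replace $-\ell''_t$ by its mean $J$. The middle term becomes $Jn^{-1/2}\sum_r\e_{-r}\sum_tf_tk(t,r)$. By Lemma~\ref{lem:k}, the inner sum at $r=\lfloor ny\rfloor$ tends to $K^*f(y)$. It is bounded by $C\min(y^{-d},y^{d-1})$, which is square integrable. The middle term is therefore $JW_n(K^*f)+o_p(1)$.

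For the second sum, $\partial\wt h_t/\partial\bt-\dot h_t$ is predictable and $O(t^{-d/2})$, so it contributes $o_p(1)$. Apply (E2) again, with $f_t=1$ and $\chi_t=\ell''_t(\dot h_t-\bc)$, whose mean is zero.
\end{proof}

The lemma applies to $f_t=A_t/A_n$, with limit $s^{-d}$, and to $f_t=f(t/n)$ whenever $\|f\|_*<\infty$. With $\bD_n^0=D_n^{-1}\partial\wt\ell(\bv_0)/\partial\bv$, it gives
\begin{equation}\label{central}
\bx^\top\bD_n=\bu^\top V_n+X_n(T^{-1}f_{\bx})+o_p(1),\qquad
\bx^\top\bD_n^0=\bu^\top V_n+X_n(f_{\bx})+o_p(1).
\end{equation}
Hence $\bD_n$ and $\bD_n^0$ are asymptotically centred normal, with covariances $\I_{-1}$ and $\I_1$.

Let $\epsilon_n\to0$. If $|\bt-\bt_0|\le\epsilon_n$, $m$ is arbitrary and $\bx=D_n(\bv-\bv_0)$, the derivative bounds after (\ref{coef}) give
\begin{equation}\label{lin}
\delta_t(\bv):=\wt h_t(\bv)-\wt h_t
=n^{-1/2}\big\{\bu^\top\dot h_t+\mu A_t/A_n+|\bu|\,O(\epsilon_n+t^{-d/2})\big\},
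\end{equation}
with a non-random implied constant.

Finally, for $\rho\in\mathbb R^n$, let $\mathsf P_{\bt,\rho}$ be the law of $(Z_1,\ldots,Z_n)$ generated with $h_t=\rho_t+\sum_{j<t}a_j(\bt)Z_{t-j}$. Here $Q_h$ means $Q_0$ if $h<0$ and $Q_1$ if $h>1$. We call $\rho$ the input.

\begin{lemma}\label{lem:tv}
If $0<h_t<1$ for all $t$, almost surely under $\mathsf P_{\bt,\rho}$, then
\[
\|\mathsf P_{\bt,\rho}-\mathsf P_{\bt,\rho'}\|_{TV}^2\le C\sum_{t=1}^n(\rho_t-\rho'_t)^2\,\mathsf E_{\bt,\rho}\,w(h_t)^C .
\]
\end{lemma}

\begin{proof}
Call the sum $x$, with a large exponent $C\ge2$. We may assume that $x\le1$. Along a given path, the two conditional means are $h_t$ and $h'_t=h_t+\rho'_t-\rho_t$. Call $t$ good if $|\rho_t-\rho'_t|\le1/\{2w(h_t)\}$. Let $\mathsf P'$ be the law that uses $h'_t$ at good times and $h_t$ otherwise.

At a good time, $w\le4w(h_t)$ between $h_t$ and $h'_t$. By Taylor's formula, (Q2) and the chain rule, the Kullback--Leibler divergence of $\mathsf P_{\bt,\rho}$ with respect to $\mathsf P'$ is at most $Cx$. By Pinsker's inequality, these two laws are within $C\sqrt x$. The event that some time is not good has probability at most $4x$ under $\mathsf P_{\bt,\rho}$, hence at most $C\sqrt x$ under $\mathsf P'$. Off this event, $\mathsf P'$ and $\mathsf P_{\bt,\rho'}$ coincide.
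\end{proof}

\begin{proof}{\it [Theorem \ref{thm:lan}]}.
Write $\bv_n=(\bt_n^\top,m_n)^\top$. Let $Z^n$, $\e^n$ and $k_n$ be the process, innovations and kernel at $\bv_n$. Then $P_{n,\bv_n}=E\,\mathsf P_{\bt_n,\rho^n}$, where
\[
\rho^n_t=m_nA_t(\bt_n)+\sum_rk_n(t,r)\e^n_{-r}.
\]
The number $e=E|Z^n_t-Z_t|$ does not depend on $t$. By (\ref{iso}), (\ref{R}) and (\ref{burk}), for every $t\ge1$,
\[
e\le(1-A_t)e+C|\bv_n-\bv_0|+Ct^{-1/2}.
\]
Since $|\bv_n-\bv_0|=O(n^{d-1/2})$, the choice $t=\lceil n^{1-2d}\rceil$ gives
\begin{equation}\label{holder}
E|\e^n_t-\e_t|\le2e\le Cn^{-(1-2d)^2/2}\qquad\text{for all }t .
\end{equation}

{\it Step 1: tilting the presample.} Fix a step function $g$ with compact support in $(0,\infty)$, and put $\gamma_r=\bar g_r/\sqrt n$. Define $\{Z^g_t\}_{t\le0}$ to equal $Z_t$ before the first time $-r$ with $\gamma_r\ne0$. From then on, generate $Z^g_{-r}$ from $U_{-r}$ by the quantile function of the probability law
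\[
\{1+\gamma_r(z-h)\}Q_h(dz),\qquad h=h^g_{-r}=\sum_ja_jZ^g_{-r-j}.
\]
The law of $Z^g$ has density $\Lambda_n=\prod_r(1+\gamma_r\e_{-r})$ with respect to that of $\{Z_t\}_{t\le0}$. By (E1),
\begin{equation}\label{Lam}
\log\Lambda_n=W_n(g)-\tfrac12\sigma^2\|g\|^2+o_p(1).
\end{equation}
The variables $\e^g_{-r}=Z^g_{-r}-h^g_{-r}-\gamma_rv(h^g_{-r})$ are bounded martingale differences. The process $Z^g$ satisfies (\ref{ma}) with innovations $\e^g_{-r}+\gamma_rv(h^g_{-r})$.

Tilting moves the distribution function by at most $|\gamma_r|$, and hence moves the quantile function by at most $|\gamma_r|$ in $L^1$. Thus $e_t=E|Z^g_t-Z_t|$ satisfies $e_t\le\sum_ja_je_{t-j}+Cn^{-1/2}$ during $O(n)$ steps, and vanishes before them. By (\ref{coef}),
\begin{equation}\label{tilt}
E|h^g_t-h_t|+E|\e^g_t-\e_t|\le Cn^{d-1/2},\qquad t\le0 .
\end{equation}

{\it Step 2: cancelling the tilt.} For a past $z=\{z_t\}_{t\le0}$, define the input
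\[
\check\rho_t(z)=m_nA_t(\bt_n)+\sum_{j\ge t}a_j(z_{t-j}-m_0)-\sigma^2\sum_rk(t,r)\gamma_r .
\]
By (\ref{R}),
\begin{align*}
\check\rho_t(Z^g)-\rho^n_t={}&\sum_rk(t,r)(\e^g_{-r}-\e^n_{-r})+\sum_r(k-k_n)(t,r)\e^n_{-r}\\
&+\sum_rk(t,r)\gamma_r\{v(h^g_{-r})-\sigma^2\}.
\end{align*}
Both $\e^g$ and $\e^n$ are bounded martingale differences for the filtration of $\{U_t\}$. By (\ref{burk}), (\ref{holder}) and (\ref{tilt}), the first term has $L^4$ norm at most $Ct^{-1/2}n^{-\alpha}$ for some $\alpha>0$. By Burkholder's inequality and Lemma~\ref{lem:k}, the second has $L^4$ norm at most $C(nt)^{-1/2}\log(t+1)$.

The third term, multiplied by $\sqrt n$, is bounded by $C(n/t)^d$. At $t=\lceil ns\rceil$, this product tends to zero in probability, by (\ref{tilt}), Lemma~\ref{lem:k} and (E1) applied backwards in time. Since $s^{-2d}$ is integrable, dominated convergence handles this term. Altogether,
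\[
\sum_{t=1}^n\|\check\rho_t(Z^g)-\rho^n_t\|_4^2\to0 .
\]
Apply Lemma~\ref{lem:tv} conditionally on $\{U_t\}_{t\le0}$, followed by the Cauchy--Schwarz inequality and Lemma~\ref{lem:edge} at $\bv_n$. We obtain
\begin{equation}\label{tvclose}
\|P_{n,\bv_n}-\check P_n\|_{TV}\to0,\qquad
\check P_n:=E\,\mathsf P_{\bt_n,\check\rho(Z^g)}=E\big[\Lambda_n\mathsf P_{\bt_n,\check\rho(Z)}\big].
\end{equation}

{\it Step 3: an explicit likelihood ratio.} Along the true path, the conditional mean under $\mathsf P_{\bt_n,\check\rho(Z)}$ is
\[
\check h_t=h_t+\delta_t(\bv_n)-\sigma^2\sum_rk(t,r)\gamma_r .
\]
Let $L_n=\exp\sum_{t\le n}\{\ell(\check h_t,Z_t)-\ell(h_t,Z_t)\}$ if all the $\check h_t$ lie in $(0,1)$, and let $L_n=0$ otherwise. Put $\Xi_n=\Lambda_nL_n$. By (\ref{tvclose}), uniformly over events $B$ determined by the sample,
\begin{equation}\label{lower}
P_{n,\bv_n}(B)\ge E(\Xi_n1_B)-o(1).
\end{equation}

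Put $\varphi=f_{\bx}-\sigma^2Kg$. By (\ref{lin}) and Lemma~\ref{lem:k},
\[
\sqrt n(\check h_t-h_t)=\bu^\top(\dot h_t-\bc)+\bar\varphi_t+r_{n,t},
\]
where $r_{n,t}$ is predictable and $n^{-1}\sum_t\|r_{n,t}\|_\infty^2\to0$. Also $|\check h_t-h_t|\le Cn^{-1/2}(n/t)^d\le Cn^{d-1/2}$, while $\max_{t\le n}w_t=O_p(n^\alpha)$ for every $\alpha>0$. With probability tending to one, Taylor's formula therefore applies at every $t$, with total remainder $O(\sum_tM_t|\check h_t-h_t|^3)=o_p(1)$. Using (E1) for the quadratic term and adding (\ref{Lam}), we get
\begin{equation}\label{Xi}
\log\Xi_n=\bu^\top V_n+B_n(\varphi)+W_n(g)-\tfrac12\big\{\bu^\top\bS\bu+J\|\varphi\|^2+\sigma^2\|g\|^2\big\}+o_p(1).
\end{equation}

{\it Step 4: the observable choice.} Put $\varphi^*=T^{-1}f_{\bx}$ and $g^*=JK^*\varphi^*$. Then
\[
f_{\bx}-\sigma^2Kg^*=\varphi^*,\quad B_n(\varphi^*)+W_n(g^*)=X_n(\varphi^*),\quad
J\|\varphi^*\|^2+\sigma^2\|g^*\|^2=J\langle f_{\bx},T^{-1}f_{\bx}\rangle .
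\]
Let the step function $g$ tend to $g^*$ in $L^2$, so slowly with $n$ that (\ref{lower}) and (\ref{Xi}) remain valid. By (\ref{l2}) and (\ref{central}), $\Xi_n-\Xi^*_n\to0$ in probability, where
\[
\Xi_n^*=\exp\big(\bx^\top\bD_n-\tfrac12\bx^\top\I_{-1}\bx\big).
\]
This is a function of the sample, and it converges in law to a log-normal variable $\Xi$ with mean one.

The laws $P_{n,\bv}$ are mutually absolutely continuous; let $p_n=dP_{n,\bv_n}/dP_{n,\bv_0}$. Fix $M>0$, and apply (\ref{lower}) to $B=\{\Xi_n^*\wedge M>p_n\}$. Bounded convergence gives $E(\Xi_n^*\wedge M-p_n)^+\to0$. Since $Ep_n=1$,
\[
\limsup_nE|p_n-\Xi_n^*\wedge M|\le1-E(\Xi\wedge M).
\]
Letting $M\to\infty$ shows that $p_n-\Xi_n^*\to0$ in probability. As $\log\Xi_n^*$ is tight, the expansion follows. The two informations for $\bt$ are the upper-left block of $\I_{-1}$ and its Schur complement, since $1-(1-2d)/(1-d)^2=d^2/(1-d)^2$.
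\end{proof}

\begin{proof}{\it [Theorem \ref{thm:cml}]}.
(i) We have $|\ell(\wt h_t(\bv),Z_t)-\ell(h_t(\bt),Z_t)|\le M_tA_t(\bt)$. By Lemma~\ref{lem:edge} and the uniform ergodic theorem, $n^{-1}\wt\ell(\bv)\to E\ell(h_t(\bt),Z_t)$ uniformly, in probability. The limit is continuous. It is maximal only if $h_t(\bt)=h_t$ almost surely, which forces equal weights and hence $\bt=\bt_0$. Therefore $P(|\wh\bt-\bt_0|\le\epsilon_n)\to1$ for some $\epsilon_n\to0$ with $\sqrt n\epsilon_n\to\infty$.

The following estimates are uniform in $|\bt-\bt_0|\le\epsilon_n$ and in all $m$. Write $\delta_t=\delta_t(\bv)$. Since $|\delta_t|+|R_t|\le C(\epsilon_n+t^{-d})$,
\[
\wt\ell(\bv)-\wt\ell(\bv_0)=\sum_t\wt\ell'_t\delta_t+\frac12\sum_t\ell''_t\delta_t^2+O\Big(\sum_tM_t\delta_t^2(\epsilon_n+t^{-d})\Big).
\]
By (\ref{lin}) and (E1), the last two terms equal $-\frac12\bx^\top\I_0\bx+o_p(1)|\bx|^2$. For the first term, write
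\[
\delta_t=\{\wt h_t(\bt,m_0)-\wt h_t\}+(m-m_0)A_t+(m-m_0)\{A_t(\bt)-A_t\}.
\]
Expand the first part to second order in $\bt$. Its Hessian at $\bt_0$ is bounded and predictable, so its sum against $\wt\ell'_t$ is $o_p(n)$. Its third derivatives are bounded. The first two parts thus contribute $\bx^\top\bD_n^0+o_p(1)|\bx|^2$. By Lemma~\ref{lem:score}, the third contributes at most
\[
\sum_j|a_j(\bt)-a_j|\,|\wt S_{j\wedge n}|\le C|\bt-\bt_0|\sum_jj^{-1-d/2}|\wt S_{j\wedge n}|=o_p(1)|\bx| .
\]
We have shown that
\[
\wt\ell(\bv)-\wt\ell(\bv_0)=\bx^\top\bD_n^0-\tfrac12\bx^\top\I_0\bx+o_p(1)(1+|\bx|^2).
\]
Comparison with $\bx={\bf0}$ shows that $\wh\bx=D_n(\wh\bv-\bv_0)$ is tight. Comparison with $\bx=\I_0^{-1}\bD_n^0$ then gives
\begin{equation}\label{bah}
\wh\bx=\I_0^{-1}\bD_n^0+o_p(1),
\end{equation}
and the limit law follows from (\ref{central}).

At $\wh\bv$, the filter and its $\bt$-gradient differ from $h_t$ and $\dot h_t$ by $O(\epsilon_n+t^{-d/2})$. Also, $A_t(\wh\bt)/A_t=1+O_p(n^{-1/2}\log n)$ uniformly in $t\le n$. Lemma~\ref{lem:edge} and (E1) now give the limit of ${\bf I}(\wh\bv)$. They also give the consistency of the sample versions of (\ref{moments}).

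(ii) The component of $1$ orthogonal to $s^{-d}$ is $f_0=1-(1-2d)(1-d)^{-1}s^{-d}$. Eliminating $\mu$ from (\ref{bah}) gives
\[
\sqrt n(\wh\bt-\bt_0)=(\bS+J\|f_0\|^2\bc\bc^\top)^{-1}\{V_n+\bc X_n(f_0)\}+o_p(1).
\]
Now
\[
\mathcal Mf_0(x)=\frac d{1-d}\cdot\frac{x-1+d}{x-d}\cdot\frac1x ,
\]
and the middle factor has modulus one on $\operatorname{Re}x=1/2$. Hence $\|f_0\|^2=d^2/(1-d)^2$ and, by (\ref{toep}), $\langle f_0,Tf_0\rangle=\omega\|f_0\|^2$. Both formulae follow.

(iii) If $\bc={\bf0}$, the three matrices equal $\bS^{-1}$. Otherwise $\bS^{-1/2}\bN\bS^{-1/2}$ has a single non-zero eigenvalue $x>0$. After multiplication on both sides by $\bS^{1/2}$, the matrices differ only along its eigenvector. There they equal $(1+x)^{-1}$, $(1+\varrho^2x)^{-1}$ and $(1+\omega x)(1+x)^{-2}$.

By the Cauchy--Schwarz inequality, $\omega\varrho^2=\langle1,T1\rangle\langle1,T^{-1}1\rangle\ge1$. Since $\varrho^2<1$, this gives $\omega+\varrho^2>2$. Thus $(1+\omega x)(1+\varrho^2x)>(1+x)^2$, and the three numbers increase strictly.
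\end{proof}

\begin{proof}{\it [Theorem \ref{thm:eff}]}.
The preceding proof shows that the plug-in quantities are consistent and that $D_n\wh D_n^{-1}$ tends to the identity. Put $\wh B_n(f)=n^{-1/2}\sum_t\ell'(\wt h_t(\wh\bv),Z_t)f(t/n)$. With $\wh\delta_t=\delta_t(\wh\bv)$,
\[
\ell'(\wt h_t(\wh\bv),Z_t)=\wt\ell'_t+\ell''_t\wh\delta_t+O\big(M_t|\wh\delta_t|(\epsilon_n+t^{-d})\big).
\]
For fixed $f$ with $\|f\|_*<\infty$, Lemma~\ref{lem:score}, (\ref{lin}) and (E1) give
\[
\wh B_n(f)=X_n(f)-J\langle f,f_{\wh\bx}\rangle+o_p(1).
\]
Summation by parts also gives, simultaneously for all $f$,
\[
|\wh B_n(f)|\le\frac{\|f\|_*}{\sqrt n}\Big\{|\wt S_n|+\sum_{t\le n}\Big(\frac nt\Big)^d\Big(\frac{|\wt S_t|}t+M_t|\wh\delta_t|\Big)\Big\}=\|f\|_*\,O_p(1).
\]
By (\ref{cont}), we may therefore replace $\wh\varphi_i$ and $\wh\bc$ in $\wh\bD_n$ by their limits. For each $\bx$, (\ref{central}) then yields
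\[
\bx^\top\wh\bD_n=\wh B_n(T^{-1}f_{\bx}-f_{\bx})+o_p(1)=\bx^\top\{\bD_n-\bD_n^0-(\I_{-1}-\I_0)\wh\bx\}+o_p(1).
\]
By (\ref{bah}), $\wh\bD_n=\bD_n-\I_{-1}\wh\bx+o_p(1)$, which gives the expansion. Regularity and efficiency follow from Theorem~\ref{thm:lan} and Le Cam's third lemma.
\end{proof}

\begin{proof}{\it [Theorem \ref{thm:size}]}.
In this proof, constants do not depend on $m\le1/2$. The argument of Lemma~\ref{lem:edge}, applied to the event $\bar Z\le3/4$, bounds the moments of $1/(1-h_t)$ uniformly in such $m$. Put $H=E(1/h_t)\ge1/m$.

Write $h_t=h_{t-1}(a_1\eta+y)$, where $\eta=Z_{t-1}/h_{t-1}$ and $y$ is $\F_{t-2}$-measurable. The ratios $a_{j+1}/a_j$ are bounded above and away from zero, so $y$ lies in a fixed compact subset of $(0,\infty)$. As $h_{t-1}\to0$, the conditional law of $\eta$ converges to $\chi_1^2$, together with all its moments. Hence there is $\delta>0$ such that, on $\{h_{t-1}\le\delta\}$,
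\begin{equation}\label{small}
E(h_t^{-2}\e_{t-1}|\F_{t-2})\le-\frac1{Ch_{t-1}},\qquad
\frac{\operatorname{Var}(h_t^{-1}|\F_{t-2})}{E(h_t^{-2}|\F_{t-2})}\ge\frac1C .
\end{equation}

(i) Differentiating the generating function and using (\ref{ma}) shows that the first coordinate of $\dot h_t$ is $\sum_{j\ge1}\e_{t-j}/j$. For any $\alpha\in(0,1/2)$, H\"older's inequality gives
\[
|\dot h_t|\le C\sum_ja_j\log(j+2)Z_{t-j}\le C_\alpha h_t^{1-\alpha}.
\]
The expansions of $\psi'$ give $|I(h)-1/(2h^2)|\le C/h+C/(1-h)^2$. By Jensen's inequality,
\[
Jc_1=\frac12\sum_{j\ge1}\frac{E(h_t^{-2}\e_{t-j})}j+O(H^\alpha),\qquad \Sigma_{11}=O(H^{2\alpha}).
\]
Given all the uniforms except $U_{t-j}$, both $h_t$ and $\e_{t-j}$ are non-decreasing in $U_{t-j}$, and $\e_{t-j}$ has mean zero. Every term of the series is therefore non-positive. By (\ref{small}), the first is at most $-(H-1/\delta)/C$. Thus $Jc_1\le-H/C$ for small $m$.

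(ii) Now $a_1=d$, so $\dot h_t-c_1=h_t/d+x$ for some $\F_{t-2}$-measurable $x$. Also, $I(h)\ge1/v(h)\ge1/(2h^2)$. Minimising over $x$ conditionally on $\F_{t-2}$, and using (\ref{small}), we find
\[
\bS\ge\tfrac12E(1/d+x/h_t)^2\ge P(h_{t-1}\le\delta)/C\ge(1-m/\delta)/C .
\]
With part (i) and Theorem~\ref{thm:cml}(iii), this gives ${\bf V}_{\rm rep}<{\bf V}_{\rm eff}\le1/\bS\le C$.

Since $d>d_*$, we have $\Upsilon:=\sum_{j\ge1}u_j^2=\Gamma(1-2d)/\Gamma(1-d)^2-1>1/2$. As $\operatorname{Var}(\chi_1^2)=2$, we may choose $r\in(1,2)$ with $(r-1)\Upsilon\|\chi_1^2-1\|_r^2>1$. We use the following inequality of Ricard and Xu (2016): for $1<r\le2$, $X\in L^r$ and any $\sigma$-field $\mathcal G$,
\[
\|X\|_r^2\ge\|E(X|\mathcal G)\|_r^2+(r-1)\|X-E(X|\mathcal G)\|_r^2 .
\]
Iterate it along $h_t=m+\sum_{j\ge1}u_j\e_{t-j}$. After decreasing $\delta$ if necessary, we obtain, for some $k>1$,
\[
\|h_t\|_r^2\ge(r-1)\Upsilon\|\e_t\|_r^2\ge k^2\|h_t1\{h_t\le\delta\}\|_r^2 .
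\]
It follows that $P(h_t>\delta)\ge(1-k^{-r})Eh_t^r\ge m^r/C$. Hence $\sigma^2=\operatorname{Var}(h_t)/\Upsilon\ge m^r/C$ for $m\le\delta/2$.

Finally, $\bS+\bN\le\boldsymbol\Sigma$ and $\omega\bN\ge\sigma^2(Jc_1)^2/C$. Therefore
\[
{\bf V}_{\rm cml}\ge\frac{\omega\bN}{\boldsymbol\Sigma^2}\ge\frac{m^rH^{2-4\alpha}}C\ge\frac{m^{r-2+4\alpha}}C .
\]
Choosing $\alpha<(2-r)/5$ completes the proof.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Aknouche, A. and Francq, C. (2021). Count and duration time series with equal conditional stochastic and mean orders. {\it Econometric Theory} 37, 248--280.

Baillie, R.T., Bollerslev, T. and Mikkelsen, H.O. (1996). Fractionally integrated generalized autoregressive conditional heteroskedasticity. {\it J. Econometrics} 74, 3--30.

Barreto-Souza, W. (2026). Bounded GARCH processes. arXiv:2611.08158.

Beran, J. and Sch\"utzner, M. (2009). On approximate pseudo-maximum likelihood estimation for LARCH-processes. {\it Bernoulli} 15, 1057--1081.

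Billingsley, P. (1968). {\it Convergence of Probability Measures}. Wiley.

Cavaliere, G. and Xu, F. (2014). Testing for unit roots in bounded time series. {\it J. Econometrics} 178, 259--272.

Dahlhaus, R. (1989). Efficient parameter estimation for self-similar processes. {\it Ann. Statist.} 17, 1749--1766.

Davis, R.A. and Liu, H. (2016). Theory and inference for a class of nonlinear models with application to time series of counts. {\it Statist. Sinica} 26, 1673--1707.

Ding, Z. and Granger, C.W.J. (1996). Modeling volatility persistence of speculative returns: a new approach. {\it J. Econometrics} 73, 185--215.

Douc, R., Roueff, F. and Soulier, P. (2008). On the existence of some ARCH($\infty$) processes. {\it Stochastic Process. Appl.} 118, 755--761.

Doukhan, P. and Wintenberger, O. (2008). Weakly dependent chains with infinite memory. {\it Stochastic Process. Appl.} 118, 1997--2013.

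Giraitis, L., Surgailis, D. and \v Skarnulis, A. (2018). Stationary integrated ARCH($\infty$) and AR($\infty$) processes with finite variance. {\it Econometric Theory} 34, 1159--1179.

Granger, C.W.J. (2010). Some thoughts on the development of cointegration. {\it J. Econometrics} 158, 3--6.

Gripenberg, G. and Norros, I. (1996). On the prediction of fractional Brownian motion. {\it J. Appl. Probab.} 33, 400--410.

Grublyt\.e, I., Surgailis, D. and \v Skarnulis, A. (2017). QMLE for quadratic ARCH model with long memory. {\it J. Time Ser. Anal.} 38, 535--551.

Hafner, C.M. and Preminger, A. (2017). On asymptotic theory for ARCH($\infty$) models. {\it J. Time Ser. Anal.} 38, 865--879.

Hallin, M., Taniguchi, M., Serroukh, A. and Choy, K. (1999). Local asymptotic normality for regression models with long-memory disturbance. {\it Ann. Statist.} 27, 2054--2080.

Hammond, A. and Sheffield, S. (2013). Power law P\'olya's urn and fractional Brownian motion. {\it Probab. Theory Related Fields} 157, 691--719.

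Le Cam, L. and Yang, G.L. (1988). On the preservation of local asymptotic normality under information loss. {\it Ann. Statist.} 16, 483--520.

Pumi, G., Prass, T.S. and Souza, R.R. (2021). A dynamic model for double-bounded time series with chaotic-driven conditional averages. {\it Scand. J. Stat.} 48, 68--86.

Pumi, G., Valk, M., Bisognin, C., Bayer, F.M. and Prass, T.S. (2019). Beta autoregressive fractionally integrated moving average models. {\it J. Statist. Plann. Inference} 200, 196--212.

Ricard, \'E. and Xu, Q. (2016). A noncommutative martingale convexity inequality. {\it Ann. Probab.} 44, 867--882.

Robinson, P.M. (1991). Testing for strong serial correlation and dynamic conditional heteroskedasticity in multiple regression. {\it J. Econometrics} 47, 67--84.

Robinson, P.M. and Zaffaroni, P. (2006). Pseudo-maximum likelihood estimation of ARCH($\infty$) models. {\it Ann. Statist.} 34, 1049--1074.

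van der Vaart, A.W. (1998). {\it Asymptotic Statistics}. Cambridge University Press.
\par}

\end{document}
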